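# Borders of Theories by Pruning: A Short Proof of the Verification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the interesting sentences about a database form an arbitrary, unknown, downward closed subset of a partially ordered language, and that we can only test sentences one at a time. Mannila and Toivonen (1997) showed that to verify a proposed answer it is necessary and sufficient to test its border. The usual proof has one argument for necessity and another for sufficiency. We get both from a single calculation: when the implied tests are dropped from any finite successful verification, exactly the border remains. Necessity holds for every partial order. Sufficiency holds for finite languages, and for infinite ones whenever a finite verification exists at all; without some such condition it is false. For languages of subsets of a finite set we also include the description of the negative border by hypergraph transversals, whose known proof we do not improve.

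**Keywords:** theory of knowledge discovery, borders, verification, teaching sets, hypergraph transversals

## 1. Introduction

Many tasks in knowledge discovery ask for all sentences of a language that pass a test on the data. Frequent sets, keys, and episodes are standard examples. In each of them, if a sentence passes, then so does every more general sentence. Tests are expensive, so it matters how many are needed to confirm a proposed answer, such as one computed from a sample.

Mannila and Toivonen (1997, Theorem 4) answered this question using the *border*: the most specific sentences of the proposed answer, together with the most general sentences outside it. The border must be tested, and nothing else need be. We take this verification theorem as the main result of their paper, since it gives their lower bound for discovery and motivates their use of hypergraph transversals. See Gunopulos et al. (2003) for further development of the framework.

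The idea of our proof is the following. Take any collection of tests that confirms the answer. Drop each success that is implied by another success, and each failure that is implied by another failure. No information is lost, and the remaining tests turn out to be precisely the border. So the border was among the tests, and the border is enough.

The original proof is already short, and the gain is correspondingly modest: two arguments become one, and there is no need to construct a rival theory for each border sentence. The ingredients are standard and are credited where they appear. What we contribute is the way they are combined.

Section 2 fixes the model. Section 3 contains the calculation, and Section 4 reads off the theorem and compares the proofs. Transversals are treated in Section 5, and Section 6 concludes.

## 2. Theories, borders, and certificates

Let $\mathcal{L}$ be a set of sentences with a partial order $\preceq$, where more general sentences lie lower. For $\mathcal{A}\subseteq\mathcal{L}$, write $\max\mathcal{A}$ and $\min\mathcal{A}$ for its sets of maximal and minimal elements, and put

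$$
{\downarrow}\mathcal{A}=\{\varphi \mid \varphi\preceq\theta \text{ for some }\theta\in\mathcal{A}\},\qquad
{\uparrow}\mathcal{A}=\{\varphi \mid \theta\preceq\varphi \text{ for some }\theta\in\mathcal{A}\}.
$$

Adding sentences below members of a set does not change its maximal elements. Thus $\max{\downarrow}\mathcal{A}=\max\mathcal{A}$, and likewise $\min{\uparrow}\mathcal{A}=\min\mathcal{A}$.

A set $\mathcal{S}$ is *closed* if $\mathcal{S}={\downarrow}\mathcal{S}$. Its *positive border*, *negative border*, and *border* are

$$
\mathcal{B}d^+(\mathcal{S})=\max\mathcal{S},\qquad
\mathcal{B}d^-(\mathcal{S})=\min(\mathcal{L}\setminus\mathcal{S}),\qquad
\mathcal{B}d(\mathcal{S})=\mathcal{B}d^+(\mathcal{S})\cup\mathcal{B}d^-(\mathcal{S}).
$$

A database $\mathbf{r}$ and a monotone selection predicate $q$ determine a closed set, the *theory* $\mathcal{T}h=\{\varphi\in\mathcal{L}\mid q(\mathbf{r},\varphi)\}$.

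We use the query model of Mannila and Toivonen (1997). A deterministic algorithm learns about $\mathcal{T}h$ only by evaluating $q$ on sentences of its choice, and knows in advance only that $\mathcal{T}h$ is closed. A *verifier* for $\mathcal{S}$ is an algorithm that halts and accepts if and only if $\mathcal{T}h=\mathcal{S}$. A set that is not closed can be rejected without any evaluation, so $\mathcal{S}$ is closed throughout.

A set $\mathcal{T}$ *agrees* with $\mathcal{S}$ on $\mathcal{Q}$ if $\mathcal{T}\cap\mathcal{Q}=\mathcal{S}\cap\mathcal{Q}$. We call $\mathcal{Q}\subseteq\mathcal{L}$ a *certificate* for $\mathcal{S}$ if no other closed set agrees with $\mathcal{S}$ on $\mathcal{Q}$. Trivially, $\mathcal{L}$ is a certificate.

Certificates are the teaching sets of Shinohara and Miyano (1991) and Goldman and Kearns (1995). For monotone Boolean functions they were studied much earlier, as resolving sets, by Korobkov (1963).

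## 3. Pruning a certificate

To *prune* $\mathcal{Q}$ is to keep only

$$
\mathcal{A}=\max(\mathcal{Q}\cap\mathcal{S})
\qquad\text{and}\qquad
\mathcal{B}=\min(\mathcal{Q}\setminus\mathcal{S}).
$$

Call $\mathcal{Q}$ *prunable* if $\mathcal{Q}\cap\mathcal{S}\subseteq{\downarrow}\mathcal{A}$ and $\mathcal{Q}\setminus\mathcal{S}\subseteq{\uparrow}\mathcal{B}$. Every finite set is prunable, so for finite languages this condition can be ignored.

**Lemma 1.** *If $\mathcal{Q}$ is a prunable certificate for a closed set $\mathcal{S}$, then $\mathcal{B}d(\mathcal{S})$ is contained in $\mathcal{Q}$ and is itself a certificate for $\mathcal{S}$.*

**Proof:** A closed set contains everything below its members and nothing above its nonmembers. Hence, for every closed $\mathcal{T}$,

$$
\begin{aligned}
&\mathcal{T}\text{ agrees with }\mathcal{S}\text{ on }\mathcal{Q}\\
&\quad\Leftrightarrow\ \mathcal{T}\text{ agrees with }\mathcal{S}\text{ on }\mathcal{A}\cup\mathcal{B}\\
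&\quad\Leftrightarrow\ {\downarrow}\mathcal{A}\subseteq\mathcal{T}\subseteq\mathcal{L}\setminus{\uparrow}\mathcal{B}.
\end{aligned}
$$

The only closed solution is $\mathcal{T}=\mathcal{S}$, so $\mathcal{A}\cup\mathcal{B}$ is a certificate. The interval in the last line contains $\mathcal{S}$ and its two ends are closed, so both ends equal $\mathcal{S}$. Thus $\mathcal{B}d^+(\mathcal{S})=\max{\downarrow}\mathcal{A}=\mathcal{A}$ and $\mathcal{B}d^-(\mathcal{S})=\min{\uparrow}\mathcal{B}=\mathcal{B}$. □

The interval in the proof is a version space in the sense of Mitchell (1982); see Li (2026) for a recent use of version spaces of downward closed sets. Its ends coincide exactly when ${\downarrow}\mathcal{A}\cup{\uparrow}\mathcal{B}=\mathcal{L}$. This covering condition is the stopping test in the identification of monotone Boolean functions (Bioch and Ibaraki, 1995), and it defines dual pairs in lattices (Elbassioni, 2022).

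*Example.* Let $\mathcal{L}$ consist of the subsets of $\{a,b,c\}$, written as strings, and let $\mathcal{S}=\{\emptyset,a,b,c,ab\}$. Levelwise search confirms $\mathcal{S}$ by testing every set except $abc$. Pruning these seven tests leaves $\mathcal{A}=\{ab,c\}$ and $\mathcal{B}=\{ac,bc\}$, the two borders.

## 4. The verification theorem

We can now prove Theorem 4 of Mannila and Toivonen (1997). Their statement has no explicit finiteness condition. The example below shows that its second part needs one.

**Theorem 1.** *Let $\mathcal{S}$ be a closed subset of a partially ordered language $\mathcal{L}$. In the query model of Section 2, the following hold.*

1. *Every verifier for $\mathcal{S}$ evaluates all of $\mathcal{B}d(\mathcal{S})$ when $\mathcal{T}h=\mathcal{S}$. It therefore makes at least $|\mathcal{B}d(\mathcal{S})|$ evaluations in the worst case.*
2. *The $|\mathcal{B}d(\mathcal{S})|$ evaluations on the border decide whether $\mathcal{T}h=\mathcal{S}$, provided that either*
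   - *(a) $\mathcal{S}$ has no infinite strictly ascending sequence and $\mathcal{L}\setminus\mathcal{S}$ has no infinite strictly descending sequence, as when $\mathcal{L}$ is finite; or*
   - *(b) some verifier for $\mathcal{S}$ exists.*

**Proof:** The sentences that a verifier evaluates when $\mathcal{T}h=\mathcal{S}$ form a finite certificate, because any closed set agreeing with $\mathcal{S}$ on them produces the same accepting run. Lemma 1 gives (1) and (2b). Under (a) the certificate $\mathcal{L}$ is prunable, and Lemma 1 gives (2a). □

By (2b), the upper bound holds in every case where verification by an algorithm is possible.

*Example.* Let $\mathcal{S}=\mathcal{L}=\mathbb{N}$ with the usual order. The border is empty, but no finite set of tests distinguishes $\mathcal{S}$ from all of its finite initial segments. So part (2) is false without a proviso.

The lower bound for discovery (Mannila and Toivonen, 1997, Theorem 2) follows in the same way.

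**Corollary 1.** *In the same model, suppose that an algorithm outputs $\mathcal{T}h$ correctly whenever it halts. Then every halting run evaluates all of $\mathcal{B}d(\mathcal{T}h)$.*

**Proof:** Any closed set giving the same answers gives the same output. The evaluated sentences are thus a finite certificate for $\mathcal{T}h$, and Lemma 1 applies. □

The simplest earlier proof of Theorem 1 known to us is that of Mannila and Toivonen. For sufficiency it propagates the answers from the border to the whole language. For necessity it starts afresh: it takes an untested border sentence, reverses its status, and checks that monotonicity survives. The same two steps are customary for teaching sets (see, e.g., Zamaraeva, 2015), and reversing a single border point remains a standard tool (Boros et al., 2026).

In Lemma 1 the propagation step is applied to an arbitrary certificate rather than to the border. This makes the reversal step unnecessary. Both bounds come from one chain of equivalences, and the definition of the border is used only in the last sentence, to name the result.

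## 5. Borders and hypergraph transversals

For completeness we include Theorem 5 of Mannila and Toivonen (1997). We have no simplification to offer here: the proof below is their argument written compactly.

A *transversal* of a family $\mathcal{H}$ of subsets of $R$ is a subset of $R$ that meets every member of $\mathcal{H}$. Let $\mathcal{T}r(\mathcal{H})$ be the family of minimal transversals. We allow $\mathcal{H}$ to be empty or to contain the empty set, which covers the cases $\mathcal{S}=\emptyset$ and $\mathcal{S}=\mathcal{L}$.

**Theorem 2.** *Let $f$ be an order isomorphism from $\mathcal{L}$ onto the subsets of $R$, ordered by inclusion. Let $\mathcal{S}$ be closed, and assume $\mathcal{S}={\downarrow}\mathcal{B}d^+(\mathcal{S})$, as is automatic for finite $R$. Put $\mathcal{H}=\{R\setminus f(\varphi)\mid\varphi\in\mathcal{B}d^+(\mathcal{S})\}$. Then $f^{-1}(\mathcal{T}r(\mathcal{H}))=\mathcal{B}d^-(\mathcal{S})$.*

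**Proof:** Identify sentences with sets through $f$. A set $X$ meets $R\setminus M$ exactly when $X\not\subseteq M$. The transversals of $\mathcal{H}$ therefore form $\mathcal{L}\setminus{\downarrow}\mathcal{B}d^+(\mathcal{S})=\mathcal{L}\setminus\mathcal{S}$. Take minimal elements. □

*Example.* In Section 3 the positive border was $\{ab,c\}$. The complements are $c$ and $ab$, and their minimal transversals $ac$ and $bc$ form the negative border.

For infinite $R$ the assumption cannot be dropped. If $\mathcal{S}$ consists of all finite subsets of $R$, then both borders are empty, while $\mathcal{T}r(\mathcal{H})=\{\emptyset\}$.

## 6. Concluding remarks

Both halves of the verification theorem follow from one fact: every finite certificate prunes to the border. For this fact the language need not be finite, and no assumption on the partial order is required.

Like the original, our lower bound treats the selection predicate as a black box. If only certain closed sets can occur as theories, the ends of the interval in Lemma 1 may not be among them, and fewer evaluations may suffice.
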